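# A BLOCK-LENGTH THRESHOLD ABOVE WHICH MOVING BLOCK BOOTSTRAP CONSISTENCY FORCES ASYMPTOTIC NORMALITY

Claude

*Autonomous unpublished manuscript*

For stationary β-mixing data and nonrandom block lengths $\ell=o(n)$ with $(n/\ell)\beta(\ell)\to0$, we prove that the moving block bootstrap can consistently estimate the limit law of a normalized estimation error only if that law is normal, whatever the estimator. When $\beta(k)=O(k^{-a})$, the resulting threshold $n^{1/(1+a)}$ for the block length cannot be lowered: below it, every limit law can occur. We draw the consequences for Warp-Speed Monte Carlo experiments.

## 1. INTRODUCTION

A bootstrap distribution is random, and it can miss its target in two ways: its mean can converge to the wrong law, or its variance can fail to vanish. This distinction is central to the Warp-Speed method of Giacomini, Politis, and White (2013), which evaluates a bootstrap procedure from a single resample per simulated sample. Those authors show that the method recovers the mean of the bootstrap distribution, and they caution that a failure of the second kind can go unnoticed. The same experiment, however, also recovers the sampling distribution of the estimator. It is therefore natural to ask what a vanishing variance implies about that distribution.

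We answer this question for the moving block bootstrap of Künsch (1989). Suppose the data are stationary and β-mixing, and the block length satisfies $\ell=o(n)$ and $(n/\ell)\beta(\ell)\to0$. We show that if the bootstrap distribution of $\tau_n(\hat\theta_n^*-\hat\theta_n)$ has a nonrandom limit, then the limit law of $\tau_n(\hat\theta_n-\theta)$ has exponential moments of every order. If the two limits coincide, that law is normal. The estimator can be any measurable function of the series, and $\tau_n$ can be any rate.

The condition on the block length is essential. When $\beta(k)=O(k^{-a})$, it holds for blocks much longer than $n^{1/(1+a)}$. We give a process with this mixing rate for which, with blocks much shorter than $n^{1/(1+a)}$, the bootstrap can be consistent for any prescribed limit law. The conclusion can also fail for the circular block bootstrap, even with 1-dependent data.

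Published converse theorems restrict the statistic or the model. For independent data, Giné and Zinn (1989) treat the sample mean, Mammen (1992) treats linear statistics, and Beran (1997) treats locally asymptotically normal models. For the block bootstrap, Lahiri (1993, 1995) establishes failure for sample means with nonnormal limits, and Radulović (1996) establishes validity for means of mixing sequences that obey the central limit theorem. The closest result is that of Fang and Santos (2019), who build on Dümbgen (1993). They allow general resampling schemes and show that normality is necessary for directionally differentiable functions of an asymptotically Gaussian statistic. Cattaneo, Jansson, and Nagasawa (2017) give a heuristic argument for the same conclusion for M-estimators. We assume no differentiability, no underlying Gaussian statistic, and no representation of the estimator.

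The paper is organized as follows. Section 2 explains the idea of the argument. Section 3 states the main theorem, and Section 4 extends it to Banach-valued roots. Section 5 shows that the restrictions on the blocks are needed. Section 6 applies the results to Warp-Speed experiments and identifies a class of estimators for which the mean of the bootstrap distribution alone decides consistency. Proofs are in the Appendix.

## 2. HEURISTICS

Write $f=\tau_n(\hat\theta_n-\theta)$ and $g=\tau_n(\hat\theta_n^*-\theta)$. A nonrandom bootstrap limit means that $g$ predicts $f$ with an error whose law does not depend on the sample. Yet $g$ is computed from a resample that omits a fixed fraction of the series.

To see how restrictive this is, let the "sample" be a real number $x$ and the "resample" be $x$ plus standard normal noise. Then $G(x)=\mathbb E(e^{\mathrm itg}\mid x)$ extends to an entire function with $|G(x+\mathrm iy)|\le e^{y^2/2}$. If the law of $g-f(x)$ does not depend on $x$, then $|G|$ is constant on the real line. Hadamard's factorization theorem now forces $f$ to be linear. Smoothness in the location of a Gaussian experiment also underlies the impossibility results of Hirano and Porter (2012).

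For a time series there is no such $x$, and the proof supplies a substitute in three steps.

- *No short stretch of the series matters.* An influential stretch would be omitted with positive probability, and this would give the bootstrap limit a tail at least as heavy as an exponential. An entropy inequality shows that the sampling limit has lighter tails.
- *Blocks can be reweighted.* We tilt the selection probabilities of the blocks by small martingale differences. The tilt can be imitated by cutting a few stretches out of the series, and mixing makes the remainder look like an ordinary series with gaps. The size of the tilt plays the role of $x$.
- *Linearity along these tilts gives normality.* A martingale calculation yields the identity $\phi(2t)=\phi(t)^3\phi(-t)$ for the characteristic function of the sampling limit. This is the equation behind the Kac–Bernstein characterization of the normal law.

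Two further tools are borrowed. The first inequality in (A.3) below is a version of the stability bound for bagging of Soloff, Barber, and Willett (2024). Lemma A.1 adapts the entropy method (Boucheron, Lugosi, and Massart, 2013, Ch. 6) to mixing data.

## 3. SCALAR ROOTS WITH MIXING DATA

We make the following assumptions.

**Assumption 3.1** (Data generation). The sequence $(X_t)_{t\in\mathbb Z}$ is strictly stationary and takes values in a Polish space. Its law may depend on $n$. The sample is $X^n=(X_1,\dots,X_n)$.

Let $\beta(k)$ be the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge k}$ and the product of their marginal laws. Total variation distance means the largest difference between the probabilities of an event.

**Assumption 3.2** (Bootstrap). Draw $\lceil n/\ell\rceil$ starting times independently and uniformly from $\{1,\dots,n-\ell+1\}$, and concatenate the corresponding blocks of length $\ell$. The resample $X^{*n}$ consists of the first $n$ entries. The block length $\ell=\ell_n$ is nonrandom and, for some fixed integer $c\ge1$,

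$$
n/\ell\to\infty,\qquad (n/\ell)\,\beta(c\ell)\to0. \tag{1}
$$

With geometric mixing, (1) allows every $\ell=o(n)$ that is at least a positive multiple of $\log n$. With a fixed finite range of dependence, it allows every $\ell=o(n)$.

**Assumption 3.3** (Root). The statistics $\hat\theta_n$ and $\hat\theta_n^*$ are real measurable functions of $X^n$ and $X^{*n}$, respectively. For constants $\theta$ and $\tau_n>0$,

$$
R_n=\tau_n(\hat\theta_n-\theta),\qquad R_n^*=\tau_n(\hat\theta_n^*-\hat\theta_n).
$$

Ordinarily the same function is applied to the sample and the resample, but this is not required. Let $\hat J_n(x)=P(R_n^*\le x\mid X^n)$. We use one symbol for a law and its distribution function.

**Assumption 3.4** (Sampling limit). $R_n$ converges in distribution to a law $J$.

**Assumption 3.5** (Mean of the bootstrap distribution). There is a law $\breve J$ on $\mathbb R$ such that $\mathbb E\hat J_n(x)\to\breve J(x)$ at every continuity point of $\breve J$.

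**Assumption 3.6** (Variance of the bootstrap distribution). $\operatorname{Var}\hat J_n(x)\to0$ at every continuity point of $\breve J$.

The bootstrap is *consistent* if $\hat J_n$ converges weakly to $J$ in probability. This is equivalent to Assumptions 3.5 and 3.6 with $\breve J=J$. A law is *light-tailed* if its moment generating function is finite on the whole real line. Point masses count as normal laws.

**THEOREM 1.** *Suppose Assumptions 3.1–3.6 hold.*

*(i) The law $J$ is light-tailed.*

*(ii) If $\breve J$ is light-tailed, then $J$ is normal.*

When $\breve J=J$, part (i) supplies the hypothesis of part (ii). This gives our main conclusion, which involves no moment condition.

**COROLLARY 1.** *Suppose Assumptions 3.1–3.4 hold. If the bootstrap is consistent, then $J$ is normal.*

Under (1), a nonnormal limit theorem is therefore already a proof of bootstrap inconsistency. This applies to sample extremes, to sums with nonnormal stable limits (Davis and Hsing, 1995), to threshold estimators (Chan, 1993), and to cube-root estimators with nonnormal limits (Seo and Otsu, 2018). No analysis of the resampled estimator is needed.

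Shortening the resample by a constant factor does not help either. Let $X^{*m}$ denote the first $m=m_n\le n$ entries of $X^{*n}$.

**COROLLARY 2.** *Suppose Assumptions 3.1–3.4 hold and $\tau_n/\tau_m$ is bounded. If the conditional law of $\tau_m(\hat\theta_m(X^{*m})-\hat\theta_n)$ converges weakly to $J$ in probability, then $J$ is normal.*

The proofs apply along subsequences. Hence, when $\tau_n$ is a positive power of $n$ and $J$ is not normal, the usual requirement $m/n\to0$ is necessary.

**Remark 1.** Normality is not sufficient for consistency, even with independent data (Abadie and Imbens, 2008). Also, our results concern estimation of the limit law. They do not assert that every interval based on an inconsistent bootstrap has incorrect coverage.

## 4. GENERAL ROOTS WITH MIXING DATA

Vector and function-valued estimators require only one change.

**Assumption 3.3′** (Root). Assumption 3.3 holds with $\hat\theta_n$, $\hat\theta_n^*$, and $\theta$ taking values in a real separable Banach space.

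**COROLLARY 3.** *Suppose Assumptions 3.1, 3.2, and 3.3′ hold. If $R_n$ converges in distribution to $J$ and the conditional law of $R_n^*$ converges weakly to $J$ in probability, then $J$ is a Gaussian measure.*

The corollary concerns the root itself, before a norm is applied to it. By Slutsky's theorem, Corollary 1 also covers studentized roots when the sample and bootstrap scale estimates converge in probability to the same positive constant. It does not cover self-normalized roots whose denominators have random limits.

## 5. THE ROLE OF THE BLOCKS

Suppose $\beta(k)=O(k^{-a})$ for some $a>0$. Corollary 1 then applies whenever $\ell=o(n)$ and $\ell/n^{1/(1+a)}\to\infty$. For example, block lengths of order $n^{1/3}$ are covered when $a>2$. The next result shows that this threshold cannot be lowered. It also shows that moving blocks cannot simply be replaced by the circular blocks of Politis and Romano (1992).

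**THEOREM 2.** *In both statements below, $\theta=0$, $\tau_n=\sqrt n$, and the same function is applied to the sample and the resample.*

*(i) For every $a>0$ there is a strictly stationary process with $\beta(k)=O(k^{-a})$ having the following property. For every law $J$ there is an estimator with sampling limit $J$ for which the moving block bootstrap is consistent whenever $\ell=o(n^{1/(1+a)})$.*

*(ii) There is a strictly stationary 1-dependent process having the following property. Whenever $\ell\to\infty$ and $\ell=o(n)$, there is an estimator whose sampling limit is uniform on $\{-1,1\}$ and for which the circular block bootstrap is consistent.*

These estimators are artificial, but they identify the obstructions. In (i), the series contains an episode so much longer than a block that the resample almost never omits it. In (ii), wrapping the series creates one recognizable location.

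**Remark 2.** We leave open the boundary case $\ell\asymp n^{1/(1+a)}$. Theorem 1 also does not cover the stationary bootstrap or data-dependent block lengths.

## 6. APPLICATION: READING A WARP-SPEED EXPERIMENT

A Warp-Speed experiment generates independent copies of the pair $(R_n,R_n^*)$. As the sample size and the number of replications grow, the two empirical marginal distributions converge to $J$ and $\breve J$. The reported coverage compares these marginals. If they agree and are continuous and strictly increasing, it tends to the nominal level whether or not Assumption 3.6 holds (Giacomini et al., 2013, Cor. 2).

Theorem 1 provides a check on Assumption 3.6 that uses the same draws. Under Assumptions 3.1–3.5, the variance of the bootstrap distribution fails to vanish in each of the following cases:

- $J$ is not light-tailed;
- $J$ is not normal and $\breve J$ is light-tailed;
- $J$ is not normal and $\breve J=J$.

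In the last case the reported coverage gives no warning, but the nonnormality of the simulated roots does.

For an important class of root-$n$ estimators, no additional check is needed. The following assumption places no separate restriction on the data or the resampling scheme.

**Assumption 6.1** (Gaussian representation). Let $R_{n,1}^*$ and $R_{n,2}^*$ be conditionally independent bootstrap roots. Then $(R_n,R_{n,1}^*,R_{n,2}^*)$ converges in distribution to

$$
\big(\Lambda(G_0),\ \Lambda(G_0+G_1)-\Lambda(G_0),\ \Lambda(G_0+G_2)-\Lambda(G_0)\big).
$$

Here $G_0,G_1,G_2$ are independent copies of a centered Gaussian element of a separable Banach space. The real function $\Lambda$ is measurable and positively homogeneous of degree one, and $\mathbb E\Lambda(G_0)^2<\infty$.

This is the form of the limit for directionally differentiable functionals studied by Dümbgen (1993) and Fang and Santos (2019).

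**THEOREM 3.** *Suppose Assumption 6.1 holds. Then the variance of $\breve J$ is at least that of $J$. The bootstrap is consistent if and only if $\breve J$ and $J$ have the same mean and the same variance.*

Within this class, every bootstrap failure appears in the first two moments of the Warp-Speed output.

## APPENDIX: Mathematical Proofs

Assumptions 3.1–3.6 are in force through the proof of Theorem 1. Put $f=R_n$ and $g=\tau_n(\hat\theta_n^*-\theta)$. Dependence on $n$ is usually suppressed. Constants $C$ do not depend on $n$, and subscripts indicate dependence on auxiliary parameters.

**Cells and mixing.** Set $s=(c+1)\ell$ and write $n-\ell+1=ks+r$ with $1\le r\le s$. Divide the possible starting times into $N=2k+1$ consecutive *cells*, containing alternately $r$ and $s-r$ times. Empty cells are allowed. Let $V_j$ be the ordered list of blocks starting in cell $j$.

The vector $V=(V_1,\dots,V_N)$ determines the sample. The contents of a set of cells have the same law as those of its translate by an even number. The observations in $V_{\le j}$ and $V_{\ge j+3}$ are at least $c\ell$ periods apart. With $\beta=\beta(c\ell)$, condition (1) gives $N\to\infty$ and $N\beta\to0$.

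Let $\mathcal F_j=\sigma(V_1,\dots,V_j)$, trivial for $j\le0$, and let $\mathbb E_j=\mathbb E(\cdot\mid\mathcal F_j)$. Let $\beta_j$ be the total variation distance between the law of $V_{\ge j+3}$ given $\mathcal F_j$ and its unconditional law. Then $\mathbb E\beta_j\le\beta$.

Suppose $W=w(V_{\le i},V_{\ge j+3})$ with $i<j$ and $|w|\le1$. Integrating out the second argument gives an $\mathcal F_i$-measurable variable within $2\beta_j$ of $\mathbb E_jW$. Consequently,

$$
\mathbb E|\mathbb E_jW-\mathbb E_iW|\le4\beta. \tag{A.1}
$$

For the same reason, if $h_j$ is $\mathcal F_j$-measurable and $\mathbb E_{j-1}h_j=0$, then

$$
|\mathbb E_{j-1}(h_jW)|\le2\|h_j\|_\infty\,\mathbb E_{j-1}\beta_j. \tag{A.2}
$$

**Independent omissions.** Fix $p\in(1-e^{-(c+1)},1)$ and put $q=1-p$. Let $S$ contain each cell independently with probability $p$, independently of the data and the starting times.

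Each cell receives a starting time with probability at most $1-e^{-(c+1)}+o(1)$. By the Efron–Stein inequality, the number of occupied cells of either parity has variance $O(N)$. With probability tending to one, therefore, $S$ has at least as many cells of each parity as are occupied. On this event, move the occupied cells into $S$ by a uniformly random parity-preserving injection, keeping the positions of the starting times within cells. Recompute $g$ from the new starting times. On the complementary event, set $g=0$.

Given the original starting times and the numbers of odd and even cells in $S$, the injection is uniform among all parity-preserving injections into $\{1,\dots,N\}$. Such a relabeling preserves the law of the starting times. The construction thus changes the law of $g$ given $V$ by $o(1)$ in total variation, uniformly in $V$. We may therefore assume:

**(S)** The law of $g$ given $(S,V)$ depends only on the multiset $\{(j\bmod2,V_j):j\in S\}$.

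Let $Q$ be the law of $g$ given $V$. By Assumptions 3.5 and 3.6, its translate by $-f$ converges weakly to $\breve J$ in probability. For a set $I$ of cells, let $Q_{-I}$ be the law of $g$ given $V$ and $S\cap I=\emptyset$. This law does not depend on $V_I$, and $Q\ge q^{|I|}Q_{-I}$.

For a complex function $\chi$ with $|\chi|\le1$, define

$$
F=\int\chi\,dQ,\qquad F_{-I}=\int\chi\,dQ_{-I},\qquad \zeta_I=1-q^{-|I|}\mathbf 1\{S\cap I=\emptyset\}.
$$

Then $D_IF:=F-F_{-I}=\mathbb E(\chi(g)\zeta_I\mid V)$. The variables $\zeta_I$ have mean zero and are independent for disjoint sets.

Let $I_j^K=(j-K,j+2]\cap\{1,\dots,N\}$. Abbreviate $I_j=I_j^1$, $\zeta_j=\zeta_{I_j}$, and $D_j=D_{I_j}$. For $|i-j|\ge3$, put $D_{ij}F=\mathbb E(\chi(g)\zeta_i\zeta_j\mid V)$. For every value of $V$,

$$
\sum_j|D_{I_j^K}F|^2\le C_K,\qquad \sum_{|i-j|\ge3}|D_{ij}F|^2\le C. \tag{A.3}
$$

Indeed, each of the families $\{\zeta_{I_j^K}\}$ and $\{\zeta_i\zeta_j\}$ is uniformly bounded, and each member is orthogonal to all but a bounded number of the others. Their Gram matrices have bounded operator norm, so (A.3) is Bessel's inequality. Since the argument fixes $V$, the function $\chi$ may be chosen after $V$ is known.

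**LEMMA A.1.** *The law $J$ is light-tailed.*

**Proof.** Choose $R$ with $\breve J\{|y|\ge R\}<q^3/8$. The event $\mathcal E=\{Q\{y:|y-f|>R\}\le q^3/8\}$ has probability tending to one. Fix $M$, and let $y_M$ denote $y$ clipped to $[-M,M]$. Define $Z,Z_j\in[-M,M]$ by

$$
\int\tanh(y_M-Z)\,Q(dy)=0,\qquad \int\tanh(y_M-Z_j)\,Q_{-I_j}(dy)=0.
$$

On $\mathcal E$, both measures give mass at least $7/8$ to $\{|y_M-f_M|\le R\}$. Hence $Z$ and $Z_j$ lie within $R+1$ of $f_M$. On that range, the derivative of $z\mapsto\int\tanh(y_M-z)\,Q_{-I_j}(dy)$ is at most $-\frac78\operatorname{sech}^2(2R+1)$. Applying (A.3) to $\chi(y)=\tanh(y_M-Z)$ gives

$$
\sum_j(Z-Z_j)^2\le C\quad\text{on }\mathcal E, \tag{A.4}
$$

with $C$ independent of $M$. On $[-M,M]$ the derivative is always at most $-\operatorname{sech}^2(2M)$, so the sum is always at most $C_M$.

Fix a real $\lambda$. Put $W=e^{\lambda Z}$, $W_j=e^{\lambda Z_j}$, and $\varphi(x,y)=x\log(x/y)-x+y$. Writing $\operatorname{Ent}W=\mathbb E(W\log W)-\mathbb EW\log\mathbb EW$, we have

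$$
\begin{aligned}
\operatorname{Ent}W&=\sum_j\mathbb E\varphi(\mathbb E_jW,\mathbb E_{j-1}W)\le\sum_j\mathbb E\varphi(\mathbb E_jW,\mathbb E_{j-1}W_j)\\
&\le\sum_j\mathbb E\varphi(\mathbb E_jW,\mathbb E_jW_j)+C_{M,\lambda}N\beta\le\sum_j\mathbb E\varphi(W,W_j)+o(1).
\end{aligned}
$$

The first inequality holds because $\mathbb E_{j-1}W$ minimizes the expression over positive $\mathcal F_{j-1}$-measurable second arguments. The second uses (A.1), since $W_j$ does not depend on $V_{I_j}$. The third uses the joint convexity of $\varphi$.

With $x=\lambda(Z-Z_j)$, we have $\varphi(W,W_j)=W(e^{-x}-1+x)\le Wx^2e^{|x|}$. Let $(Y,Y')$ be a subsequential limit in distribution of $(Z,f)$. By (A.4),

$$
\operatorname{Ent}e^{\lambda Y}\le C\lambda^2e^{C|\lambda|}\,\mathbb Ee^{\lambda Y}\quad\text{for every }\lambda.
$$

The derivative of $\lambda^{-1}\log\mathbb Ee^{\lambda Y}$ is therefore at most $Ce^{C|\lambda|}$. Integrating from zero gives

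$$
\log\mathbb Ee^{\lambda(Y-\mathbb EY)}\le C\lambda^2e^{C|\lambda|}.
$$

Now $Y'$ has law $J$ and $|Y-Y'_M|\le R+1$. Both $Y$ and $Y-\mathbb EY$ are thus tight uniformly in $M$, so $\mathbb EY$ is bounded. It follows that $\mathbb Ee^{\lambda Y'_M}$ is bounded in $M$. Fatou's lemma completes the proof. ∎

From now on, assume that $\breve J$ is light-tailed, and let $\psi$ be its characteristic function. Fix $t$ with $\rho:=|\psi(t)|>0$, and take $\chi(y)=e^{\mathrm ity}$. Then

$$
F-\psi(t)e^{\mathrm itf}\to0\quad\text{and}\quad |F|\to\rho\quad\text{in probability}. \tag{A.5}
$$

Put $\Phi_j=\mathbb E_jF$ and $\Delta_j=\Phi_j-\Phi_{j-1}$. Thus $|\Phi_j|\le1$ and $\sum_j\mathbb E|\Delta_j|^2\le1$.

**Cutting the series.** Let $\mathcal I$ be a family of disjoint sets of at most three cells each, and let $0<\epsilon\le q^3/2$. For $I\in\mathcal I$, write the law of $S\cap I$ as $\sigma_I=\epsilon\delta_\emptyset+(1-\epsilon)\sigma_I'$. Note that $\sigma_I'(\emptyset)\ge q^3/2$.

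For $A\subset\mathcal I$, let $H(A)$ be the expectation of $\chi(g)$ given $V$ under the following law for $S$. Independently across $I$, the set $S\cap I$ has law $\sigma_I'$ if $I\in A$ and is empty otherwise. The remaining cells are treated as before. Thus $H(A)$ does not depend on $V_I$ for $I\in\mathcal I\setminus A$.

Suppose that, given $V$, the sets $I$ belong to $A$ independently with probabilities $\pi_I=(1-\epsilon)(1+y_I)\in[0,1]$. Then

$$
\mathbb E(H\mid V)=\mathbb E\Big(\chi(g)\prod_I(1+y_I\zeta_I)\,\Big|\,V\Big),\qquad \operatorname{Var}(H\mid V)\le C\max_I(1-\pi_I). \tag{A.6}
$$

The identity follows from $\pi_I\sigma_I'+(1-\pi_I)\delta_\emptyset=(1+y_I\zeta_I)\sigma_I$. For the variance, the Efron–Stein inequality gives the bound

$$
\sum_I(1-\pi_I)\,\mathbb E\big(\mathbf 1\{I\in A\}\,|H(A)-H(A\setminus\{I\})|^2\mid V\big).
$$

For fixed $A$, the sum of the squared differences is at most $C$, by the proof of (A.3) with $\sigma_I'$ in place of $\sigma_I$.

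The next lemma says that rare events in the distant past cannot account for much of the variation of $F$.

**LEMMA A.2.** *For every $\eta>0$ there is an integer $K\ge1$ such that, for all large $n$ and all $\mathcal F_{j-K}$-measurable variables $U_j\in[0,1]$,*

$$
\sum_j\mathbb E(|\Delta_j|^2U_j)\le\eta+\frac KN\sum_j\mathbb EU_j.
$$

**Proof.** Let $\mathcal I$ consist of the single cells. Let $A$ contain each cell independently with probability $1-\epsilon$, independently of $V$. For fixed $A$, let $\Delta_j^A$ be the martingale differences of $H(A)$. By (A.6) and orthogonality,

$$
\sum_j\mathbb E|\Delta_j^A-\Delta_j|^2\le C\epsilon, \tag{A.7}
$$

where the expectation includes $A$.

Call an interval $I$ of cells an *island* if the two indices on each side of it are not in $A$. Indices outside $\{1,\dots,N\}$ are never in $A$. Choose $L=L(\epsilon)$ so that every cell lies in an island of length at most $L$ with probability at least $3/4$. Take $K\ge L+2$.

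Fix $A$ and such an island $I\ni j$, and put $a_I=|H(A)-H(A\setminus I)|^2$. Since $H(A\setminus I)$ does not depend on $V_{I_j}$, (A.1) gives

$$
\mathbb E(|\Delta_j^A|^2U_j)\le2\,\mathbb E(a_IU_j)+C\beta. \tag{A.8}
$$

A *copy* of $I$ is an island $I'=I+2k$ with $A\cap I'=(A\cap I)+2k$, separated from $I$ by at least two cells. Suppose $I'$ lies to the right of $I$. Removing the cells that flank the two islands leaves at most five groups of cells, whose joint law is within $4\beta$ of the product of their marginals. Exchanging $V_I$ and $V_{I'}$ preserves this product law and leaves $U_j$ unchanged. By (S), it turns $a_I$ into $a_{I'}$. Hence

$$
|\mathbb E(a_IU_j)-\mathbb E(a_{I'}U_j)|\le C\beta.
$$

Bessel's inequality gives $\sum a_{I'}\le C_L$ over disjoint copies. If there are $m$ disjoint copies to the right of $I$, averaging over them yields

$$
\mathbb E(a_IU_j)\le C_L\,\mathbb EU_j/m+C\beta. \tag{A.9}
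$$

When $U_j$ is replaced by $1$, copies on either side may be used.

Fix $\gamma\in(0,1/4)$. There are finitely many patterns of length at most $L$, counting parity. Each appears as an island in a segment of $L+6$ cells with positive probability, independently across disjoint segments. Hence there is $c'>0$, depending only on $\epsilon$, with the following property. With probability tending to one, every pattern occurs on at least $c'N$ disjoint islands in the first half of the cells, and on at least $c'\gamma N$ disjoint islands among the last $\gamma N/2$ cells.

For each $j$ and all large $n$, with probability at least $1/2$ this event occurs and $j$ lies in an island of length at most $L$. For $j\le(1-\gamma)N$, use (A.9) with the copies at the right end. For larger $j$, bound $U_j$ by $1$ and use the copies in the first half. Since $\Delta_j$ and $U_j$ do not depend on $A$, averaging over $A$ and using (A.7)–(A.9) gives

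$$
\sum_j\mathbb E(|\Delta_j|^2U_j)\le C\epsilon+C_\epsilon\gamma+o(1)+\frac{C_\epsilon}{\gamma N}\sum_j\mathbb EU_j.
$$

Choose $\epsilon$, then $\gamma$, and then $K$. ∎

**LEMMA A.3.** $\sum_j\mathbb E|\Delta_j|^4\to0$.

**Proof.** For a law $\nu$, let $d(\nu)$ be its Lévy distance from the set of translates of $\breve J$. We first show that, for any $\alpha,\delta>0$, there is $\kappa>0$ such that

$$
\nu\ge\alpha\nu',\quad d(\nu)<\kappa,\quad d(\nu')<\kappa\quad\Longrightarrow\quad\Big|\int\chi\,d(\nu-\nu')\Big|\le\delta. \tag{A.10}
$$

Otherwise, take counterexamples with $\kappa\to0$. A common translation does not change the modulus in (A.10), so we may assume $\nu\to\breve J$. The laws $\nu'$ are tight by domination. Along a subsequence they converge to the translate of $\breve J$ by some $a$, and $\breve J$ dominates $\alpha$ times this translate. Integrating $e^{\lambda y}$, which is integrable because $\breve J$ is light-tailed, gives $1\ge\alpha e^{\lambda a}$ for every real $\lambda$. Thus $a=0$, a contradiction.

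Fix $\eta,\delta>0$. Take $K$ from Lemma A.2, and $\kappa$ from (A.10) with $\alpha=q^{K+2}$. Put

$$
\Gamma_j=D_{I_j^K}F,\qquad B=\{d(Q)\ge\kappa\},\qquad B_j=\{d(Q_{-I_j^K})\ge\kappa\}.
$$

We know that $P(B)\to0$. For a uniformly random index $j$, (A.3) shows that the characteristic functions of $Q$ and $Q_{-I_j^K}$ differ by at most $C_K/N$ in mean square at each argument. The translate of $Q_{-I_j^K}$ by $-f$ therefore also converges weakly to $\breve J$ in probability. Thus $N^{-1}\sum_jP(B_j)\to0$.

By (A.10), $|\Gamma_j|\le\delta+|\Gamma_j|\mathbf 1_B+2\cdot\mathbf 1_{B_j}$. Both $F_{-I_j^K}$ and $B_j$ depend only on $(V_{\le j-K},V_{\ge j+3})$. With $U_j=P(B_j\mid\mathcal F_{j-K})$, (A.1) gives

$$
|\Delta_j|\le2\delta+(\mathbb E_j+\mathbb E_{j-1})(|\Gamma_j|\mathbf 1_B)+4U_j+e_j,
$$

where $0\le e_j\le C$ and $\mathbb Ee_j\le C\beta$. Square this inequality, multiply by $|\Delta_j|^2\le4$, and sum. By (A.3),

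$$
\sum_j\mathbb E|\Delta_j|^4\le C\delta^2+C_KP(B)+C\sum_j\mathbb E(|\Delta_j|^2U_j)+CN\beta.
$$

Lemma A.2 bounds the upper limit by $C(\delta^2+\eta)$, which is arbitrarily small. ∎

**Directions.** Define the events $O_j=\{\sum_{i\le j}\mathbb E_{i-1}\beta_i\le1\}\in\mathcal F_{j-1}$, and put $b_j=\mathbf 1_{O_j}\mathbb E_{j-1}\beta_j$. Then $\sum_jb_j\le1$ and $P(O_N)\ge1-N\beta$.

A *direction* is an array $h=(h_j)$ of real martingale differences with three properties:

- $|h_j|\le\delta_n$ for positive constants $\delta_n\to0$;
- $|h|^2:=\sum_jh_j^2$ is uniformly integrable over $n$;
- $h_j=0$ outside $O_j$.

A direction is *sparse* if it is supported on a nonrandom set whose elements are at least three apart. Every direction is a sum of three sparse ones. Write $D_hF=\sum_jh_jD_jF$, so that $|D_hF|\le C|h|$.

We will use the following approximation. If $d_j=\operatorname{Re}(\alpha_j\Delta_j)$, where $\alpha_j$ is $\mathcal F_{j-1}$-measurable and $|\alpha_j|\le1$, then there is a direction $h$, with no larger support, such that

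$$
\mathbb E|h-d|^2\to0. \tag{A.11}
$$

To construct it, use Lemma A.3 to choose $\delta_n\to0$ with $\delta_n^{-2}\sum_j\mathbb Ed_j^4\to0$. Center $d_j\mathbf 1\{|d_j|\le\delta_n/2\}$ given $\mathcal F_{j-1}$ and multiply by $\mathbf 1_{O_j}$. By Burkholder's inequality, $\sum_j|\Delta_j|^2$ is bounded in $L^2$. This gives both (A.11) and the uniform integrability.

**LEMMA A.4.** *For every sparse direction $h$, in probability,*

$$
\operatorname{Re}(\bar FD_hF)\to0,\qquad F\sum_{i\ne j}h_ih_jD_{ij}F-(D_hF)^2\to0.
$$

**Proof.** All indices in this proof range over the support of $h$, so the sets $I_j$ are disjoint. Define the random polynomial

$$
G(z)=\mathbb E\Big(\chi(g)\prod_j(1+zh_j\zeta_j)\,\Big|\,V\Big).
$$

Then $G(0)=F$, $G'(0)=D_hF$, and $G''(0)=\sum_{i\ne j}h_ih_jD_{ij}F$. Since $|u+\mathrm iv|\le u+v^2$ for $u\ge1/2$, the independence of the $\zeta_j$ gives

$$
|G(x+\mathrm iy)|\le\exp(Cy^2|h|^2)\quad\text{for }|x|\le q^3/(2\delta_n). \tag{A.12}
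$$

We claim that $|G(x)|\to\rho$ in probability for every fixed real $x$. Use the cutting construction with $\mathcal I=\{I_j\}$ and $\epsilon=\sqrt{\delta_n}$, writing $j\in A$ for $I_j\in A$. Let $P_x$ be the law of $(A,V)$ under which $V$ has its original law and $\pi_{I_j}=(1-\epsilon)(1+xh_j)$. These are probabilities for large $n$. By (A.6), $H-G(x)\to0$ in $P_x$-probability. It is therefore enough to prove that $P_x(\mathcal E)\to0$, where $\mathcal E=\{\,||H|-\rho|>\eta\}$ and $\eta>0$ is arbitrary. For $x=0$ this follows from (A.5).

Put $\tilde h_j=-xh_j(1-\epsilon)/\epsilon$, so that $|\tilde h_j|\le|x|\sqrt{\delta_n}$. Then

$$
\frac{dP_x}{dP_0}=\prod_{j\in A}(1+xh_j)\prod_{j\notin A}(1+\tilde h_j).
$$

For fixed $A$, the products $L_k=\prod_{j\le k,\,j\notin A}(1+\tilde h_j)$ form a positive martingale with mean one. Define the probability $P'$ by $dP'=L_N\,dP_0$.

For fixed $A$ and $j\notin A$, the event $\mathcal E$ does not depend on $V_{I_j}$. Since $L_N-1=\sum_{j\notin A}L_{j-1}\tilde h_j$, (A.2) gives

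$$
|\mathbb E((L_N-1)\mathbf 1_{\mathcal E})|\le2|x|\sqrt{\delta_n}\sum_j\mathbb E(L_{j-1}b_j)=2|x|\sqrt{\delta_n}\,\mathbb E\Big(L_N\sum_jb_j\Big)\le2|x|\sqrt{\delta_n}.
$$

Averaging over $A$ shows that $P'(\mathcal E)\to0$. Moreover, the Kullback–Leibler divergence of $P_x$ from $P'$ satisfies

$$
\mathrm{KL}=\int\sum_{j\in A}\log(1+xh_j)\,dP_x\le(1-\epsilon)\sum_j\mathbb E\big((1+xh_j)xh_j\big)\le x^2\,\mathbb E|h|^2,
$$

which is bounded. The inequality $P_x(\mathcal E)\log(1/P'(\mathcal E))\le\mathrm{KL}+\log2$ now proves the claim.

Suppose the lemma is false. Because $|h|$ is tight, we can choose a subsequence, and one outcome for each of its indices, such that $|h|$ is bounded, $|G(x)|\to\rho$ for every rational $x$, and one of the two expressions in the lemma stays away from zero. By (A.12) and Montel's theorem, a further subsequence converges locally uniformly to an entire function $G_\infty$. This limit has modulus $\rho$ on the real line and satisfies $|G_\infty(x+\mathrm iy)|\le e^{Cy^2}$.

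The identity theorem gives $G_\infty(z)\overline{G_\infty(\bar z)}=\rho^2$, so $G_\infty$ has no zeros. By Hadamard's theorem, a zero-free entire function of order at most two is the exponential of a polynomial of degree at most two. Hence

$$
G_\infty(z)=G_\infty(0)\exp(\mathrm iuz+\mathrm ivz^2)
$$

with $u$ and $v$ real. Since $|G_\infty(x+\mathrm i)|=\rho e^{-u-2vx}$ is bounded in $x$, we must have $v=0$. Both expressions in the lemma then tend to zero along the subsequence, a contradiction. ∎

**LEMMA A.5.** *Let $\nu_j=\operatorname{Re}(\bar\Phi_{j-1}\Delta_j)$. Then $\sum_j\mathbb E\nu_j^2\to0$.*

**Proof.** *Step 1.* We show that, for every nonrandom $k=k_n$ and every direction $h$ supported on $\{j\le k\}$,

$$
\operatorname{Re}\mathbb E(\bar\Phi_kD_hF)\to0. \tag{A.13}
$$

By linearity, we may assume that $h$ is sparse. Put $Y=\bar FD_hF$. This variable is bounded in $L^2$, and $\operatorname{Re}Y\to0$ in $L^1$ by Lemma A.4.

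Let $h'$ be a sparse direction supported on $\{j\ge k+3\}$, with bound $\delta_n'$. For such $j$, put

$$
a_j=\sum_ih_iD_{ij}F,\qquad Y_j=\overline{F_{-I_j}}\,(D_hF-a_j).
$$

By (A.3), $\sum_j|a_j|^2\le C|h|^2$ and $|Y_j|\le C|h|$. Since $D_iF-D_{ij}F=\mathbb E(\chi(g)\zeta_i(1-\zeta_j)\mid V)$, the variable $Y_j$ does not depend on $V_{I_j}$. As $|h|$ is $\mathcal F_k$-measurable, (A.2) gives

$$
\sum_j|\mathbb E(h_j'Y_j)|\le C\delta_n'\,\mathbb E\Big(|h|\sum_jb_j\Big)\to0.
$$

Next,

$$
Y-Y_j=\overline{D_jF}\,D_hF+\bar Fa_j-\overline{D_jF}\,a_j.
$$

The last term contributes at most $C\delta_n'|h|$ to $\sum_jh_j'(Y-Y_j)$. With $T_0=\sum_jh_j'a_j$, we obtain

$$
\mathbb E\Big(Y\sum_jh_j'\Big)=\mathbb ET+o(1),\qquad T=D_hF\,\overline{D_{h'}F}+\bar FT_0.
$$

Lemma A.4, applied to the sparse directions $h$, $h'$, and $h+h'$, gives $FT_0-D_hF\,D_{h'}F\to0$ in probability. Hence

$$
FT=2D_hF\operatorname{Re}(\bar FD_{h'}F)+\bar F\,(FT_0-D_hF\,D_{h'}F)\to0
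$$

in probability. Now $|F|\to\rho>0$, and $|T|\le C|h||h'|$ is uniformly integrable. Thus $\mathbb E(Y\sum_jh_j')\to0$.

Consider $\bar\Phi_k(F-\Phi_k)=\sum_{j>k}\bar\Phi_k\Delta_j$. Its first two terms are negligible by Lemma A.3. By (A.11), the real and imaginary parts of the rest can be approximated in $L^2$ using three such directions $h'$ each. It follows that $\mathbb E(Y\bar\Phi_k(F-\Phi_k))\to0$. Therefore

$$
\rho^2\,\mathbb E(\bar\Phi_kD_hF)=\mathbb E(\bar\Phi_kFY)+o(1)=\mathbb E(|\Phi_k|^2Y)+o(1).
$$

Taking real parts proves (A.13).

*Step 2.* Fix $L$, and divide the cells into $L$ consecutive segments of length at most $\lceil N/L\rceil$. Write $(j^-,j^+]$ for the segment containing $j$, and put $\omega=\max_j|\Phi_{j^+}-\Phi_{j-1}|$.

By (A.11), choose a direction $h$ with $\mathbb E|h-\nu|^2\to0$. By (A.2),

$$
\mathbb E(h_j\bar\Phi_{j-1}\Delta_j)=\mathbb E(h_j\bar\Phi_{j-1}F)=\mathbb E(h_j\bar\Phi_{j-1}D_jF)+O(\delta_n\beta).
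$$

Apply (A.13) to the restriction of $h$ to each segment and subtract. This gives

$$
\mathbb E|\nu|^2=\operatorname{Re}\sum_j\mathbb E\big(h_j(\bar\Phi_{j-1}-\bar\Phi_{j^+})D_jF\big)+o(1)\le C\,\mathbb E(|h|\omega)+o(1)\le C(\mathbb E\omega^4)^{1/4}+o(1). \tag{A.14}
$$

For complex $u$ and $v$, we have $|u+v|^4\le|u|^4+4|u|^2\operatorname{Re}(\bar uv)+C(|u|^2|v|^2+|v|^4)$. Together with Doob's inequality on each segment, this yields

$$
\mathbb E\omega^4\le C\sum_j\mathbb E\big(|\Phi_{j-1}-\Phi_{j^-}|^2|\Delta_j|^2\big)+C\sum_j\mathbb E|\Delta_j|^4.
$$

Fix $\eta$, take $K$ from Lemma A.2, and put $U_j=|\Phi_{\max(j-K,j^-)}-\Phi_{j^-}|^2/4$. This variable is $\mathcal F_{j-K}$-measurable and lies in $[0,1]$, and $\sum_j\mathbb EU_j\le\lceil N/L\rceil$. Separating the at most $K$ most recent increments, we get

$$
\mathbb E\omega^4\le C\sum_j\mathbb E(|\Delta_j|^2U_j)+C_K\sum_j\mathbb E|\Delta_j|^4\le C(\eta+K/L)+o(1).
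$$

In (A.14), let $n\to\infty$, then $L\to\infty$, and then $\eta\to0$. ∎

**Proof of Theorem 1.** Part (i) is Lemma A.1. For part (ii), let $w(z)=z^3\bar z$ and expand $w(\Phi_{j-1}+\Delta_j)-w(\Phi_{j-1})$. The linear terms have mean zero. The quadratic terms are

$$
3\Phi_{j-1}\bar\Phi_{j-1}\Delta_j^2+3\Phi_{j-1}^2|\Delta_j|^2=6\Phi_{j-1}\Delta_j\nu_j.
$$

The remainder is $O(|\Delta_j|^3)$. By the Cauchy–Schwarz inequality and Lemmas A.3 and A.5,

$$
|\mathbb Ew(F)-w(\mathbb EF)|\le6\Big(\sum_j\mathbb E\nu_j^2\Big)^{1/2}+C\Big(\sum_j\mathbb E|\Delta_j|^4\Big)^{1/2}\to0.
$$

Let $\phi$ be the characteristic function of $J$. Using (A.5) and dividing by $w(\psi(t))\ne0$, we obtain

$$
\phi(2t)=\phi(t)^3\phi(-t).
$$

This holds whenever $\psi(t)\ne0$, and hence near zero. By part (i), $\phi$ is entire. Taking logarithms near zero shows that the cumulants of $J$ satisfy $2^k\kappa_k=(3+(-1)^k)\kappa_k$. Thus $\kappa_k=0$ for $k\ge3$, and $J$ is normal. ∎

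**Proof of Corollaries 1–3.** Corollary 1 is Theorem 1 with $\breve J=J$.

For Corollary 2, take $\hat\theta_n^*=\hat\theta_m(X^{*m})$ and pass to a subsequence along which $\tau_n/\tau_m\to a<\infty$. Assumptions 3.5 and 3.6 then hold with $\breve J$ the law of $aY$, where $Y$ has law $J$. This law is light-tailed by Theorem 1(i), so Theorem 1(ii) applies.

For Corollary 3, apply Corollary 1 to each continuous linear functional of the root. ∎

**Proof of Theorem 2.** (i) Let $(U_t)$ and $(L_t)$ be independent sequences of independent variables, with $U_t$ uniform on $(0,1)$ and $P(L_t>x)=x^{-(1+a)}$ for $x\ge1$. Put

$$
M_t=\max\{L_s:s\le t<s+L_s\},\qquad X_t=(U_t,M_t).
$$

The maximum is over a nonempty set that is almost surely finite. Discarding all $s\le0$ leaves $(X_t)_{t\ge k}$ unchanged unless $s+L_s>k$ for some $s\le0$. That event has probability $O(k^{-a})$, and the modified sequence is independent of $(X_t)_{t\le0}$. Hence $\beta(k)=O(k^{-a})$.

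For an input series of length $n$, let $\bar M$ be its largest second coordinate, and let $J^{-1}$ be the quantile function of $J$. Define

$$
\sqrt n\,\hat\theta_n=J^{-1}\big(\exp(-n\bar M^{-(1+a)})\big)+J^{-1}(U_1)\,\mathbf 1\{\text{two first coordinates coincide}\}.
$$

In the sample, the indicator is almost surely zero. With probability tending to one, $\bar M$ equals $\bar L=\max_{1\le s\le n}L_s$, because contributions from $s\le0$ are at most $M_1$. Since $n\bar L^{-(1+a)}$ converges to a standard exponential variable, the sampling limit is $J$.

The maximizing index is uniform on $\{1,\dots,n\}$, and $\bar L$ is of exact order $n^{1/(1+a)}$ in probability. With probability tending to one, therefore, $M_t=\bar M$ at no fewer than $\bar L$ possible starting times. The resample misses all of them with conditional probability at most $\exp(-\bar L/\ell)$, which tends to zero. The first term of the estimator is thus the same in the sample and the resample with probability tending to one.

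The resample also contains a repeated observation with probability tending to one. Indeed, if the first half of its blocks are disjoint, each later block starts inside one of them with probability at least $1/4$ for large $n$. Hence $R_n^*=J^{-1}(U_1^*)$ with probability tending to one. By the Glivenko–Cantelli theorem, the conditional law of this variable converges to $J$.

(ii) Let $X_t=(U_t,U_{t+1})$, with independent uniform $U_t$. The circular bootstrap draws starting times from $\{1,\dots,n\}$ and reads indices modulo $n$. Say that a series has a *break* where the second coordinate of an entry differs from the first coordinate of the next. The sample has no break. Almost surely, a break inside a resampled block occurs exactly where the block wraps around, and the next entry is then $X_1$.

The *sign* of an entry is the sign of its first coordinate minus $1/2$. Put $p_0=1-e^{-1}>1/2$, and define $\sqrt n\,\hat\theta_n$ as follows.

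- If the input has no break, return the sign of its first entry.
- Suppose there is a break inside one of the blocks numbered $2,\dots,\lfloor n/\ell\rfloor$, and the first coordinate of the first entry is below $1/(2p_0)$. Then return twice the sign of the entry following the first such break.
- In all other cases, return zero.

Then $R_n$ is the sign of $X_1$, which is uniform on $\{-1,1\}$. The resample has a break with probability tending to one. Given the sample, the two conditions in the second case are independent, with probabilities tending to $p_0$ and $1/(2p_0)$. Thus $\sqrt n\,\hat\theta_n^*$ equals $2R_n$ or $0$, each with limiting conditional probability $1/2$. The conditional law of $R_n^*$ therefore converges to the uniform law on $\{-1,1\}$. ∎

**Proof of Theorem 3.** Let $w_k$, $k\ge1$, be the variance of the component of $\Lambda(G_0)$ in the $k$th Wiener chaos. The element $G'=(G_0+G_1)/\sqrt2$ has the law of $G_0$. By Mehler's formula,

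$$
\operatorname{Cov}(\Lambda(G_0),\Lambda(G'))=\sum_{k\ge1}2^{-k/2}w_k.
$$

By homogeneity, $\breve J$ is the law of $\sqrt2\,\Lambda(G')-\Lambda(G_0)$. Its mean is $(\sqrt2-1)\,\mathbb E\Lambda(G_0)$, and its variance exceeds that of $J$ by

$$
\sum_{k\ge2}\big(2-2^{(3-k)/2}\big)w_k\ \ge\ (2-\sqrt2)\sum_{k\ge2}w_k.
$$

Suppose the two means and the two variances agree. Then $\Lambda(G_0)$ lies in the first chaos, so it is an $L^2$ limit of continuous linear functionals of $G_0$. Applying the same functionals to $G'$ and $G_1$ gives $\Lambda(G_0+G_1)-\Lambda(G_0)=\Lambda(G_1)$ almost surely, and likewise for $G_2$.

The two bootstrap roots are therefore asymptotically independent, each with law $J$. At every continuity point of $J$, this gives $\mathbb E\hat J_n(x)\to J(x)$ and $\mathbb E\hat J_n(x)^2\to J(x)^2$, which is consistency. Conversely, consistency implies $\breve J=J$ by bounded convergence. ∎
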